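\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,float,hyperref}
\floatstyle{ruled}
\newfloat{procedure}{thp}{lop}
\floatname{procedure}{Procedure}
\newfloat{algorithm}{thp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{center}
{\bf\LARGE Multi-armed A/B testing: the price of adaptivity\\[3pt] and the price of naming a winner}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A multi-armed A/B test samples a control and $K$ alternatives adaptively, in order to reject the hypothesis that no alternative improves on the control. For Gaussian rewards we settle, up to universal constants, two basic questions about its sample complexity. (i) A single tournament algorithm is within a factor $O(\log K)$, plus an iterated-logarithm term, of the best test that knows the arm means up to their order. This holds on every instance and at every level $\alpha$, and no test can improve the factor $\log K$. (ii) Every test can be converted into a procedure that names an improving arm, at the cost of a factor $\log(K/\alpha)/\log(1/\alpha)$, and this factor is also necessary. The same lower bound shows that testing by betting can be slower than a general test by an unbounded factor. In its proof, arms that are worse than the control store a zero-knowledge proof that a better arm exists. The sampling rule in (i) does not use $\alpha$, so a stream of such experiments admits online FDR control for the arms that are actually adopted.
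\end{abstract}

\section{Introduction}

A company that compares its current website with many candidate designs wants to learn, from as little traffic as possible, that one of the candidates is an improvement. Yang, Ramdas, Jamieson and Wainwright~\cite{YRJW} cast this task as a hypothesis test run by a multi-armed bandit (MAB). Their null hypothesis says that no alternative beats the control by more than $\epsilon$. They test it with a Bonferroni combination of always valid $p$-values~\cite{JPW}, collect the data with a best-arm algorithm, and take the confidence level of that algorithm from an online false discovery rate (FDR) procedure.

Their sample complexity is near-optimal by the standard of best-arm identification. Rejecting the null can be a much easier task, and this leaves three questions. (1) How many samples does the test need on a given instance, and how close can one algorithm come to that number on all instances? (2) A rejection only says that an improvement exists, whereas the company must adopt a particular arm. How much more does it cost to name one? (3) Must the bandit be told its level? This feedback makes the $p$-values dependent, and the main procedure of~\cite{YRJW} is shown to control only the modified FDR.

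We answer all three for Gaussian rewards. The price of not knowing the instance is a factor of order $\log K$ (Theorem~\ref{ThmAdapt}). The price of naming an arm is of order
\[
\frac{\log(K/\alpha)}{\log(1/\alpha)},
\]
the familiar cost of a Bonferroni correction (Theorem~\ref{ThmName}). Both prices are worst-case ratios of instance-wise sample complexities, and both come with matching upper and lower bounds. Finally, the algorithm of Theorem~\ref{ThmAdapt} needs the level only to decide when to stop, which gives FDR control (Corollary~\ref{CorFDR}).

Section~\ref{SecSetup} gives the setup, discusses earlier work and describes a meta-algorithm. Section~\ref{SecConcrete} treats questions (1) and (3), and Section~\ref{SecName} treats question (2). The proofs are in Section~\ref{SecProofs}, followed by a discussion in Section~\ref{SecDiscussion}.

\section{Formal setup and a meta-algorithm}
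\label{SecSetup}

Arm $0$ is the control and arms $1,\dots,K$ are the alternatives. A pull of arm $i$ returns an independent $N(\mu_i,1)$ reward. We fix $\epsilon\ge0$ and call $g_i:=\mu_i-\mu_0-\epsilon$ the \emph{lift} of arm $i$. The null hypothesis of~\cite{YRJW} is
\[
H_0:\quad g_i\le0\quad\text{for all } i=1,\dots,K .
\]
Throughout, $\alpha\in(0,1/10]$ and $L:=\log(1/\alpha)$. We write $x_\pm=\max(\pm x,0)$ and $0^{-2}=\infty$. The symbols $c,C,K_0$ denote positive universal constants, whose values may change from line to line.

A \emph{test} $\cA$ pulls arms $a_1,a_2,\dots$ adaptively, possibly using randomization, and rejects after $\tau\in\{1,2,\dots,\infty\}$ pulls. The value $\infty$ means that it never rejects. It has level $\alpha$ if $\PP_\mu(\tau<\infty)\le\alpha$ under $H_0$. We measure its cost by the median
\[
T_\cA(\mu):=\min\{n:\ \PP_\mu(\tau\le n)\ge1/2\},
\]
which is at most $2\EE_\mu\tau$. A \emph{naming procedure} of level $\alpha$ also outputs an alternative $I$ when it rejects, and satisfies $\PP_\mu(\tau<\infty,\ g_I\le0)\le\alpha$ for every $\mu$.

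\subsection{Some benchmarks and difficulties}

\subsubsection{Competing with a test that knows the instance}

As $\alpha\to0$ with the instance fixed, the best possible test behaves as if it knew the best arm; see Kaufmann et al.~\cite{KKG} and Sandoval et al.~\cite{SWJ}. This limit hides the cost of finding a good arm, which often dominates when $K$ is large. Following the moderate-confidence literature~\cite{SJR,KSJ}, we retain that cost by hiding the labels. Let
\[
T^\star(\mu,\alpha)
\]
be the smallest median rejection time of any level-$\alpha$ test when the alternatives of $\mu$ are presented in uniformly random order. The test may be tailored to $\mu$ and $\alpha$, and it need not name an arm.

The closest results concern naming an arm above a known threshold. Katz-Samuels and Jamieson~\cite{KSJ} showed that this need not take $K$ samples, and Li and Cheung~\cite{LC} give instance-wise bounds that match up to polylogarithmic factors. In a two-point model, Jamieson et al.~\cite{JHR} adapt to unknown parameters at a logarithmic cost. For best-arm identification, one algorithm is now known to match the analogous benchmark up to a constant and an additive two-arm term~\cite{AKL,YZZ}. We show that for the present problem exactly one logarithm must be lost.

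\subsubsection{Rejecting without naming}

A test may pool weak evidence from many arms~\cite{KKG,SWJ,IMRRV}, so its rejection need not point to any one of them. A test may also use the fact that the means were fixed before the data were seen. To isolate this second resource, call a test \emph{drift-robust} if it keeps its level when an adversary chooses the mean of each pull of an alternative. The chosen mean must be at most $\mu_0+\epsilon$, and may depend on the arm, the earlier pulls and rewards, and private randomness.

A test by betting multiplies nonnegative factors that have conditional mean at most one whenever the pulled arm is null. Such a test is drift-robust by Ville's inequality. For the null of exchangeability, this automatic robustness is known to make betting powerless~\cite{RRLK}. We determine its cost for $H_0$.

\subsection{A meta-algorithm}

Both of our upper bounds use Procedure~\ref{ProcMeta}. It combines a noisy knockout tournament~\cite{FRPU} with the equal budget per round of sequential halving~\cite{KKS,ZSSJ}, and then verifies the winner on fresh data, as in~\cite{Karnin}.

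\begin{procedure}[H]
\caption{Tournament and confirmation}
\label{ProcMeta}
Input: a distribution $F$ on the alternatives, $N=2^R$ with $R\ge0$ an integer, a budget $B>0$, and an integer $M\ge1$.
\begin{enumerate}
\item Draw $N$ entrants independently from $F$. Repeated arms count as separate entrants.
\item For $r=0,\dots,R-1$, pair the survivors in a fixed bracket. Pull each one $\lceil t_r\rceil$ times, where $t_r:=2^rB/N$. In each pair, the entrant with the larger sample mean in this round advances.
\item Pull the winner and the control $M$ times each. Let $D$ be the difference of their sample means, minus $\epsilon$. Return the winner and $P:=\exp(-MD_+^2/4)$.
\end{enumerate}
\end{procedure}

The procedure makes at most $BR+2N+2M$ pulls. By the Chernoff bound, $P$ is super-uniform given that the winner has nonpositive lift. The same holds under drift.

\section{A concrete procedure with guarantees}
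\label{SecConcrete}

\subsection{A lower bound for every test}

For a target lift $\gamma>0$, define
\begin{equation}
\label{EqPsi}
\Psi_\gamma(\mu):=\inf_{u\ge1}\ \frac{\sum_{i=1}^K\min\{u,\ 1\vee(\gamma-g_i)_+^{-2}\}}{\sum_{i=1}^K\min\{1,\ u\,(g_i-\gamma)_+^2\}}\ \in[1,\infty].
\end{equation}
The numerator is the cost of sampling every arm $u$ times while dropping arms that are visibly below $\gamma$. The denominator counts the arms above $\gamma$, with partial credit for those that $u$ samples cannot resolve.

\begin{proposition}
\label{PropLower}
If $n=T^\star(\mu,\alpha)$ is finite and $\gamma^2=L/(4n)$, then $\Psi_\gamma(\mu)\le3400\,n$.
\end{proposition}

\noindent The proof is in Section~\ref{SecPfLower}.

\subsection{Adaptive sampling by tournaments}

A tournament knows neither $\gamma$ nor $u$. Nevertheless, a budget of order $\Psi_\gamma$ per round is enough to find an arm above $\gamma$.

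\begin{proposition}
\label{PropTour}
Fix $\gamma$, and let $Y=g_I-\gamma$ with $I\sim F$. Let $\beta$ be the probability that the winner in Procedure~\ref{ProcMeta} has lift greater than $\gamma$.
\begin{enumerate}[(a)]
\item We have $\beta\ge\min\{\frac1{12},\ \frac3{20}N\,\EE\min(1,t_0Y_+^2)\}$.
\item We have $\beta\ge c$ if $t_0$ is an integer and, for some $u>0$,
\begin{equation}
\label{EqCond}
t_0+\EE\min(u,Y_-^{-2})\le B\,\EE\min(1,uY_+^2).
\end{equation}
\end{enumerate}
\end{proposition}

\noindent See Section~\ref{SecPfTour} for the proof. Algorithm~\ref{AlgMain} tries every dyadic budget infinitely often.

\begin{algorithm}[H]
\caption{Repeated tournaments with an always valid $p$-value}
\label{AlgMain}
Let $R_K:=\lceil\log_2K\rceil+1$. Go through the pairs $(b,k)$ of positive integers in increasing order of $2^bk^2$.
\begin{enumerate}
\item Run Procedure~\ref{ProcMeta} with $F$ uniform, $B=2^b$, $N=\min(B,2^{R_K})$ and $M=BR_K$.
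\item Record the adjusted value $3b^2k^2P$.
\end{enumerate}
The $p$-value at any time is the minimum of $1$ and the values recorded so far. At level $\alpha$, stop at the first value that is at most $\alpha$, and name the winner of that run.
\end{algorithm}

\begin{theorem}[The price of adaptivity]
\label{ThmAdapt}
\
\begin{enumerate}[(a)]
\item For every $\alpha$, Algorithm~\ref{AlgMain} is a drift-robust naming procedure of level $\alpha$. On every instance outside $H_0$,
\begin{align}
\EE_\mu\tau&\le C\inf_{\gamma>0}\Big\{\Psi_\gamma(\mu)\log(2K)+\frac{L+\log\log(3+\gamma^{-2})}{\gamma^2}\Big\}\label{EqUpper}\\
&\le C\,T^\star(\mu,\alpha)\Big\{\log(2K)+\frac{\log\log(5T^\star(\mu,\alpha))}{L}\Big\}.\notag
\end{align}
\item Let $K\ge K_0$ and $L\le K^{1/4}$. For every level-$\alpha$ test $\cA$ there is an instance with $T^\star(\mu,\alpha)\le CK$ and $T_\cA(\mu)\ge cK\log K$.
\end{enumerate}
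\end{theorem}

The proof is in Section~\ref{SecPfAdapt}. The iterated logarithm is needed already for $K=1$~\cite{Farrell}. As an example, suppose that $s$ alternatives have lift at least $\Delta\le1$. Taking $\gamma=\Delta/2$ and $u=4/\Delta^2$ gives
\[
\EE_\mu\tau\le C\Delta^{-2}\{(K/s)\log(2K)+L+\log\log(3+\Delta^{-2})\}.
\]
Ties among the good arms do not matter, and the level does not multiply the cost of the search.

\subsection{Tournaments interacting with online FDR}

Consider a fixed sequence of instances with independent rewards. Experiment $j$ runs Algorithm~\ref{AlgMain} at level $\alpha_j\in(0,1/10]$ for at most a fixed number $M_j$ of pulls. Let $D_j$ indicate that it names an arm, and $V_j$ that it names an arm of nonpositive lift. Thus adopting a bad arm counts as an error even when a good arm was available.

\begin{corollary}
\label{CorFDR}
Suppose that $\alpha_j$ is a nondecreasing function of $(D_1,\dots,D_{j-1})$, and that $\sum_{j\le J}\alpha_j\le\alpha(1\vee\sum_{j\le J}D_j)$ for all $J$, as in LORD++~\cite{RYWJ}. Then, for every $J$,
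\[
\EE\,\frac{\sum_{j\le J}V_j}{1\vee\sum_{j\le J}D_j}\le\alpha .
\]
Given the past, a non-null experiment $j$ names an arm of positive lift with probability at least $1-\alpha_j-U_j/M_j$, where $U_j$ is the bound~\eqref{EqUpper} at level $\alpha_j$.
\end{corollary}

\section{The price of naming a winner}
\label{SecName}

We now compare with an arbitrary test. It may use the labels of the arms, and any relation that it expects among their means. The question is whether one naming procedure can keep up with it on all instances.

\begin{theorem}[The price of naming]
\label{ThmName}
\
\begin{enumerate}[(a)]
\item For every level-$\alpha$ test $\cA$ there is a drift-robust naming procedure of level $\alpha$, using $\cA$ as a black box, such that for every $\mu$,
\[
\EE_\mu\tau\le C\,\frac{\log(K/\alpha)}{\log(1/\alpha)}\,T_\cA(\mu).
\]
\item Let $K\ge K_0$ and $\alpha\ge1/K$. There is a level-$\alpha$ test $\cA$ with the following property. Let $\cB$ be any naming procedure of level $1/10$, or any drift-robust test of level $1/10$. Then some instance with $T_\cA(\mu)<\infty$ satisfies
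\[
T_\cB(\mu)\ge c\,\frac{\log(K/\alpha)}{\log(1/\alpha)}\,T_\cA(\mu).
\]
\end{enumerate}
\end{theorem}

For $\alpha<1/K$ the factor is at most $2$, so part (b) covers the whole range in which it can be large. The proof is in Section~\ref{SecPfName}.

The idea of part (b) is as follows. A hidden set of arms has a small positive lift. A test that knew this set could pool its rewards and reject quickly. A search is slower, because it does not know whether to look for few strong arms or many weak ones. We let further arms, all worse than the control, encode the hidden set in their means. These means are fixed in advance, so they act as a commitment. The test uses them to check that some prespecified pooled statistic is large, while learning almost nothing about which statistic it is. The locks and permutations used for this check follow the zero-knowledge proof systems of Kilian, Petrank and Tardos~\cite{KPT}; see also~\cite{IMS}.

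\section{Proofs}
\label{SecProofs}

We write $n_i$ for the number of pulls of arm $i$. We use the standard identity $\KL(\PP_\mu\|\PP_\lambda)=\frac12\sum_i(\mu_i-\lambda_i)^2\,\EE_\mu n_i$ for the transcript of an algorithm with a bounded number of pulls.

\subsection{Proof of Proposition~\ref{PropLower}}
\label{SecPfLower}

\begin{lemma}
\label{LemInfo}
For a level-$\alpha$ test, let $V_t=\sum_{s\le t}(g_{a_s})_+^2$. Then $\PP_\mu(\tau<\infty,\ V_\tau\le L/4)\le0.43$ for every $\mu$.
\end{lemma}

\begin{proof}
Call the event $A$. Let $\PP_0$ be the null instance with lifts $g_i\wedge0$, and $\Lambda_t$ the likelihood ratio of $\PP_\mu$ to $\PP_0$. Under $\PP_0$, the process $\Lambda_t^2e^{-V_t}$ is a nonnegative martingale with mean one. By Cauchy--Schwarz,
\[
\PP_\mu(A)=\EE_0[\Lambda_\tau\one_A]\le(\alpha e^{L/4})^{1/2}=\alpha^{3/8}\le0.43. \qedhere
\]
\end{proof}

Take a test that attains $T^\star$. Let it first permute the alternatives at random, so that it is symmetric, and stop it after $n$ pulls. Put $y_i=(g_i-\gamma)_+$ and $d_i=(\gamma-g_i)_+$. Let $\lambda$ be the instance with lifts $g_i\wedge\gamma$. Since $n\gamma^2=L/4$, Lemma~\ref{LemInfo} shows that the test rejects under $\lambda$ with probability at most $0.43$.

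\paragraph{The arms above $\gamma$ must be sampled.}
Let $S=\sum_i\EE_\lambda\min(1,n_iy_i^2)$. Halt the test just before any pull that would make some $n_iy_i^2$ exceed $1$. Under $\lambda$ this happens with probability at most $S$, and the halted transcript has $\KL(\PP_\lambda\|\PP_\mu)\le S/2$. Pinsker's inequality, applied to the event that the test rejects or is halted, gives
\[
1/2\le0.43+S+\sqrt S/2 .
\]
Hence $S\ge1/100$. In particular some arm $i$ has $d_i=0$. All such arms have the same mean under $\lambda$, so their counts have the same law as $n_i$.

\paragraph{The other arms must then be sampled too.}
We use a swap argument in the spirit of~\cite{SJR}. Fix $j$ with $d_j>0$, and let $t=1\vee\lfloor d_j^{-2}\rfloor$. Halt the test when arms $i$ and $j$ have together been pulled $t$ times. Let $x$ and $x'$ be their expected counts under $\lambda$ in the halted run. Exchanging the two means exchanges $x$ and $x'$.

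If $t=1$, the counts do not depend on the rewards of these arms, so $x=x'$. Otherwise $td_j^2\le1$. For any $W\in[0,1]$ we have
\[
\big(\sqrt{\EE_PW}-\sqrt{\EE_{P'}W}\big)^2\le\int(\sqrt{dP}-\sqrt{dP'})^2\le\KL(P\|P').
\]
Taking for $W$ the halted count of arm $i$ divided by $t$ gives $(\sqrt x-\sqrt{x'})^2\le(x+x')/2$, and therefore $x'\ge x/16$. In both cases,
\[
\EE_\lambda n_j\ge\frac{x+x'}{17}\ge\frac{\EE_\lambda\min(n_i,t)}{17}\ge\frac{\EE_\lambda\min(n_i,\,1\vee d_j^{-2})}{34}.
\]
The resulting bound also holds when $d_j=0$.

Now substitute $u=n_i$ in the ratio in~\eqref{EqPsi}; both its terms vanish when $n_i=0$. The numerator has expectation at most $34n$, and the denominator has expectation $S\ge1/100$. Thus $\Psi_\gamma\le3400n$. \qed

\subsection{Proof of Proposition~\ref{PropTour}}
\label{SecPfTour}

Let $F_r$ be the law of $g-\gamma$ for a survivor of $r$ rounds, and set $t_R=B$. The two players of each match are independent. Define
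\[
h(z):=\frac{z_+^2}{4+z_+^2},\qquad Q_r:=\int h(y\sqrt{t_r})\,F_r(dy).
\]
Then $\beta\ge Q_R$ and $h(z)\ge\min(1,z_+^2)/5$. The better player wins each match with probability at least $1/2$. Hence $F_r$ is stochastically nondecreasing in $r$, and $Q_r$ is nondecreasing.

\subsubsection{Proof of part (a)}

We first show that
\begin{equation}
\label{EqDouble}
Q_{r+1}\ge2Q_r-4Q_r^2 .
\end{equation}
Consider a match whose players have rescaled values $z\ge z'$, where $z=y\sqrt{t_r}$. Put $a=h(z)$ and $a'=h(z')$. It suffices to show that the winner contributes at least $a+a'-4aa'$ to $Q_{r+1}$ on average. This is trivial if $z\le0$. Raising a negative $z'$ to zero only lowers the contribution, so assume $z'\ge0$.

The better player wins with probability at least $(1+\psi)/2$, where $\psi=\operatorname{erf}(x)$ and $x=(z-z')/2$. Write $z=2\tan\phi$ and $z'=2\tan\phi'$. Then $\tan(\phi-\phi')\le x$, and
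\[
a-a'=\sin^2\phi-\sin^2\phi'\le\sin(\phi-\phi')\le\frac{x}{\sqrt{1+x^2}}\le\sqrt{1-e^{-x^2}}\le\psi .
\]
The last step compares the Gaussian measures of a square and its inscribed disc. Since $h(\sqrt2z)=2a/(1+a)$, the average contribution is at least
\[
a+a'-\frac{a^2}{1+a}-\frac{a'^2}{1+a'}+\frac{(a-a')^2}{(1+a)(1+a')} .
\]
The bounds $a'^2\le aa'$ and $(a-a')^2/(1+a')\ge a^2-3aa'$ now give~\eqref{EqDouble}.

If $Q_R>1/12$, both parts of the proposition hold. Assume from now on that $Q_R\le1/12$. Then $Q_{r+1}\ge2Q_r(1-2Q_r)\ge\frac53Q_r$ for all $r<R$. It follows that
\begin{equation}
\label{EqGrowth}
\sum_{r<R}Q_r\le\frac18,\qquad\text{and}\qquad Q_R\ge\frac34\,\frac{B}{t_r}\,Q_r\quad\text{for all } r\le R .
\end{equation}
Taking $r=0$ proves part (a).

\subsubsection{Proof of part (b)}

If $u\le t_0$, part (a) applies. Also $\EE\min(u,Y_-^{-2})\ge u\,\EE\min(1,uY_+^2)$, so~\eqref{EqCond} forces $u\le B$. We may therefore choose $\rho\le R$ with $u/2<t_\rho\le u$. With $\Phi$ the standard normal distribution function, put
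\[
v_r:=\int\Phi\big(y_-\sqrt{t_r/2}\big)F_r(dy)\in[\tfrac12,1],\qquad A_r:=\prod_{s<r}2v_s .
\]

For $x>0$ and independent $Y_1,Y_2\sim F_r$,
\[
F_{r+1}[x,\infty)=F_r[x,\infty)+\EE\Big[2\Phi\big((Y_1-Y_2)\sqrt{t_r/2}\big)-1;\ Y_1\ge x>Y_2\Big]\ge2v_rF_r[x,\infty).
\]
Consequently
\begin{equation}
\label{EqAmp}
Q_\rho\ge A_\rho\,\EE h(Y\sqrt{t_\rho})\ge\tfrac1{10}A_\rho\,\EE\min(1,uY_+^2).
\end{equation}

It remains to bound $A_\rho$ from below. A player with value $y$ wins round $s$ with probability at most $v_s+y_+\sqrt{t_s}/2\le v_s(1+y_+\sqrt{t_s})$. Since $\sum_{s<r}\sqrt{t_s}\le\sqrt{t_r}/(\sqrt2-1)$, we obtain $dF_r/dF_0\le12A_r$ on the set $\{y\sqrt{t_r}\le1\}$. The complement of this set has $F_r$-measure at most $5Q_r$. Using $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$,
\[
1-v_r\le6A_r\,\EE e^{-t_rY_-^2/4}+\tfrac52Q_r .
\]
The ratio $Z_r:=t_r/A_r$ therefore satisfies
\[
Z_{r+1}=\frac{Z_r}{v_r}\le Z_r\big(1+2(1-v_r)\big)\le(1+5Q_r)Z_r+12\,t_r\,\EE e^{-t_rY_-^2/4}.
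\]
The $t_r$ double, so $\sum_{r<\rho}t_re^{-t_rY_-^2/4}\le C\min(u,Y_-^{-2})$. Together with~\eqref{EqGrowth}, this gives
\[
Z_\rho\le C\{t_0+\EE\min(u,Y_-^{-2})\}.
\]
By~\eqref{EqGrowth}, \eqref{EqAmp} and~\eqref{EqCond}, we conclude that $Q_R\ge\frac3{40}B\,\EE\min(1,uY_+^2)/Z_\rho\ge c$. \qed

\subsection{Proof of Theorem~\ref{ThmAdapt}}
\label{SecPfAdapt}

\subsubsection{Proof of part (a)}

Validity follows from a union bound, because $\sum_{b,k}(3b^2k^2)^{-1}<1$.

Fix $\gamma$ with $\Psi_\gamma<\infty$, and choose $u$ at which the ratio in~\eqref{EqPsi} is at most $2\Psi_\gamma$. Call its numerator $U$ and its denominator $W$. We may assume that $W\ge1$: while $W<1$ it is linear in $u$, and $U/u$ is nonincreasing, so we can increase $u$. For $B\ge8\Psi_\gamma$, we have $t_0\le1+B/(2K)$ and $U\ge K$, and hence
\[
t_0+\EE\min(u,Y_-^{-2})\le\frac{B/2+2U}{K}\le\frac{(B/2+4\Psi_\gamma)W}{K}\le\frac{BW}{K}.
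\]
This is~\eqref{EqCond}. With probability at least $c$, the winner thus has lift above $\gamma$ and moreover $D\ge\gamma$. On this event, run $(b,k)$ stops the algorithm provided that $2^bR_K\gamma^2\ge4\log(3b^2k^2/\alpha)$.

For each $k$, both requirements on $b$ hold for some $b_k$ with
\[
2^{b_k}R_K\le C\Big\{\Psi_\gamma R_K+\frac{L+\log k+\log\log(3+\gamma^{-2})}{\gamma^2}\Big\}.
\]
Run $(b,k)$ uses at most $5\cdot2^bR_K$ pulls. Summing over the runs that precede it, it is complete after at most $20\cdot2^bk^2R_K$ pulls in total. The runs are independent, so the first $k$ for which run $(b_k,k)$ succeeds has a geometric tail. This proves~\eqref{EqUpper}. The second bound follows from Proposition~\ref{PropLower}.

\subsubsection{Proof of part (b)}
\label{SecFamily}

The following random instances will also be used for Theorem~\ref{ThmName}. Let $m$ be a large power of $4$; all $o(1)$ terms refer to $m\to\infty$ and are uniform over algorithms. Let $\mathcal P$ be the set of powers of $1/4$ in $[m^{-1/2},m^{-1/4}]$, so that $|\mathcal P|$ is within one of $\frac18\log_2m$. Set $\mu_0=-\epsilon$, so that lifts equal means. Given $p\in\mathcal P$, there are $m$ \emph{signal arms} with
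\[
g_i=\Delta\xi_i,\qquad\Delta:=(mp)^{-1/2},\qquad\xi_1,\dots,\xi_m\ \text{i.i.d.\ Bernoulli}(p).
\]
Note that $m^{-3/8}\le\Delta\le m^{-1/4}$. Call $\xi$ \emph{typical} if $|\xi|:=\sum_i\xi_i$ lies in $[mp/2,2mp]$, which has probability $1-o(1)$. Let $\PP_p$ be the law of a transcript averaged over $\xi$, and $\PP_0$ its law when $\xi=0$. Finally, set
\[
n:=\lfloor m|\mathcal P|/1000\rfloor .
\]

\begin{lemma}
\label{LemScale}
For large $m$, every algorithm that makes at most $n$ pulls of the signal arms satisfies $|\mathcal P|^{-1}\sum_p\TV(\PP_p,\PP_0)\le0.07$.
\end{lemma}

\begin{proof}
As in~\cite{CL}, the point is that one budget cannot serve all scales. Let $t=mp=\Delta^{-2}$. Let $\PP_p'$ be the law obtained when the first $t$ rewards of arm $i$ have mean $\Delta\xi_i$ and its later rewards have mean zero.

\emph{Comparing $\PP_p'$ with $\PP_0$.} Before one of the first $t$ pulls of an arm, let $\ell$ be the likelihood ratio of mean $\Delta$ to mean $0$ for its earlier rewards. The posterior probability that $\xi_i=1$ is $\pi=p\ell/(1-p+p\ell)\le2p\ell$. By the $\chi^2$ bound and convexity,
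\[
\KL\big(N(0,1)\,\big\|\,(1-\pi)N(0,1)+\pi N(\Delta,1)\big)\le\pi^2(e^{\Delta^2}-1)\le8p\ell^2/m .
\]
Now use $\ell^2\le m^{1/8}+m^{-5/8}\ell^{12}$. Draw all rewards in advance. Each of the $mt$ possible pulls then has $\EE_0\ell^{12}\le e^{66}$, and the chain rule gives
\begin{equation}
\label{EqLight}
\KL(\PP_0\|\PP_p')\le\frac{8p}{m}\big(m^{1/8}n+e^{66}m^{3/8}t\big)\le Cm^{-1/8}\log m .
\end{equation}

\emph{Comparing $\PP_p$ with $\PP_p'$.} These laws can be coupled to agree unless an arm with $\xi_i=1$ is pulled more than $t$ times. Put $\omega_i=\min(1,n_i/t)^2$. Let $f(u)$ be the expectation of $\omega_i$ under $\PP_p'$ when the first $t$ rewards of arm $i$ are given mean $u$. Then $f'(u)=\EE[\omega_iX]$, where $X$ is the centered sum of the first $\nu=n_i\wedge t$ rewards of that arm.

Optional stopping gives $\EE[X^4-6\nu X^2+3\nu^2]=0$. By Cauchy--Schwarz, $\EE X^4\le36\,\EE\nu^2=36t^2f(u)$. H\"older's inequality then yields $|f'|\le\sqrt{6t}\,f$, so that $f(\Delta)\le e^{\sqrt6}f(0)\le12f(0)$. Since $\xi_i=0$ has probability at least $1/2$, a union bound gives
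\[
\TV(\PP_p,\PP_p')\le24\,\EE_p'Z_p,\qquad Z_p:=p\sum_i\omega_i=\frac1m\sum_{i:\,n_i>0}n_i\min\Big(\frac{n_i}{mp},\frac{mp}{n_i}\Big).
\]
We have $Z_p\le n/m$, so~\eqref{EqLight} implies $\EE_p'Z_p\le\EE_0Z_p+o(1)$. Summing two geometric series gives $\sum_pZ_p\le\frac83n/m$ on every transcript. The average distance is therefore at most $64n/(m|\mathcal P|)+o(1)\le0.064+o(1)$.
\end{proof}

To prove part (b), let $m$ be the largest power of $4$ that is at most $K$, and give the remaining alternatives lift zero. By Lemma~\ref{LemScale}, the test $\cA$ rejects within $n$ pulls with average probability at most $0.17$. Hence $T_\cA(\mu)>n\ge cK\log K$ for some $p$ and some typical $\xi$.

A test that knows $p$ can instead use repeated sequential probability ratio tests, as in~\cite{CK}. Draw $N=32/p$ alternatives independently and uniformly. For each draw, form $N(g_i,1)$ observations from two pulls of the arm and two of the control. Follow the likelihood ratio $\ell$ of mean $\Delta$ to mean $0$ until it leaves $(1/e,N/\alpha)$, and reject if it exits at the top. Ville's inequality shows that the level is at most $\alpha$.

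For typical $\xi$, each draw has lift $\Delta$ with probability between $p/8$ and $2p$, and it then exits at the top with probability at least $1-1/e$. So the test rejects with probability at least $0.9$. Gaussian tail bounds for $\log\ell$ bound the expected length of a trial by $C\Delta^{-2}$ at lift zero and by $C\Delta^{-2}\log(N/\alpha)$ at lift $\Delta$. Since $L\le K^{1/4}\le2/p$, the expected total is at most $C\Delta^{-2}/p=Cm$. Markov's inequality gives $T^\star(\mu,\alpha)\le CK$. \qed

\subsection{Proof of Corollary~\ref{CorFDR}}

We use the leave-one-out argument of~\cite{JM,RYWJ}. Imagine that experiment $j$ always continues for $M_j$ pulls. Let $P^j$ be its final $p$-value, and $P_0^j$ the same minimum restricted to runs whose winner has nonpositive lift. These variables do not depend on $\alpha_j$ and are independent across $j$. Moreover $D_j=\one\{P^j\le\alpha_j\}$, $V_j\le\one\{P_0^j\le\alpha_j\}$, and $P_0^j$ is super-uniform.

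Let $S=\sum_{j\le J}D_j$, and let $S_j$ be its value when $P^j$ is replaced by zero. Then $S_j=S$ when $V_j=1$, and $S_j\ge1\vee S$ by monotonicity. The pair $(\alpha_j,S_j)$ is independent of $P_0^j$, so
\[
\EE\frac{V_j}{1\vee S}\le\EE\frac{\alpha_j}{S_j}\le\EE\frac{\alpha_j}{1\vee S}.
\]
Summing over $j$ proves the first claim. The second is Markov's inequality. \qed

\subsection{Proof of Theorem~\ref{ThmName}}
\label{SecPfName}

\subsubsection{Proof of part (a)}

We make independent attempts $k=1,2,\dots$. Attempt $k$ runs $\cA$ until it rejects, say after $\sigma$ pulls. Let $\mathcal S$ be the set of alternatives that it pulled; the attempt ends if $\mathcal S$ is empty. Let $F$ be the equal mixture of the uniform distribution on $\mathcal S$ and the distribution on $\mathcal S$ proportional to the counts $n_i$. Run Procedure~\ref{ProcMeta} with
\[
N=2^{\lceil\log_2|\mathcal S|\rceil},\qquad B=\sigma/L,\qquad M=\lceil64\,\sigma\log(2k^2/\alpha)/L\rceil,
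\]
and name the winner if $P\le\alpha/(2k^2)$. Validity and drift-robustness follow from a union bound.

Let $T=T_\cA(\mu)$ be finite. By Lemma~\ref{LemInfo}, with probability at least $0.07$ we have $\sigma\le T$ and $\sum_in_i(g_i)_+^2>L/4$. On this event put $\gamma^2=L/(16\sigma)$. The inequality $g_+^2\le2(g-\gamma)_+^2+2\gamma^2$ gives $\sum_in_i(g_i-\gamma)_+^2\ge L/16$.

If some $i\in\mathcal S$ has $t_0(g_i-\gamma)_+^2>1$, then $N\,\EE\min(1,t_0Y_+^2)\ge1/2$. Otherwise this quantity equals $B\,\EE Y_+^2\ge1/32$. In either case, Proposition~\ref{PropTour}(a) gives a winner above $\gamma$ with probability at least $c$. Since $M\gamma^2/4\ge\log(2k^2/\alpha)$, this winner is named with probability at least $1/2$. Thus, with probability at least $c$, attempt $k$ names an arm within $CT(1+L^{-1}\log K)(1+\log k)$ of its own pulls.

Interleave the attempts by making the $s$-th pull of attempt $k$ in increasing order of $sk^2$, and stop when an arm is named. That pull is among the first $2sk^2$ overall. The index of the first successful attempt has a geometric tail, which proves the bound.

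\subsubsection{Proof of part (b): the instances}

Let $m$ be the largest power of $4$ with $5m^2\le K$, so that $L\le3\log m$. We use the $m$ signal arms and the budget $n$ of Section~\ref{SecFamily}, with $p$ uniform on $\mathcal P$. We add $3m^2$ \emph{column arms} and $m^2$ \emph{storage arms}. Any remaining alternatives have lift zero.

\paragraph{A hidden pooled test.}
For $\zeta\in\{0,1\}^m$, define
\[
\cR(\zeta):=\big\{x\in\{\pm1\}^m:\ \zeta\cdot x>\sqrt{2|\zeta|\log(6/\alpha)}\big\}.
\]
If $x$ has independent coordinates with nonpositive means, then $\PP(x\in\cR(\zeta))\le\alpha/6$ by Hoeffding's inequality.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\theta=1+2\sqrt{\log(6/\alpha)}$, and let the $U_x$ be independent and uniform on $[0,1)$. Define
\[
W(x):=\Delta\sum_ix_i(\xi_i-p),\qquad O(x):=\one\Big\{\Big|\sum_ix_i\Big|\le m^{5/8},\ \ U_x<\chi(W(x)-\theta)\Big\}.
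\]
Since $\Delta p\,m^{5/8}\le1$, for typical $\xi$ we have
\begin{equation}
\label{EqTrue}
O(x)=1\quad\Longrightarrow\quad\xi\cdot x>(\theta-1)\sqrt{mp}\quad\Longrightarrow\quad x\in\cR(\xi).
\end{equation}

\paragraph{Locks.}
We use Shamir's secret sharing~\cite{Shamir} over the field with $2^m$ elements. Strings in $\{0,1\}^m$ and integers up to $m$ are encoded as field elements. Fix distinct nonzero points $z_1,\dots,z_{3m^2}$. A \emph{lock} holding a given value has as its \emph{key} an independent uniformly random polynomial of degree at most $m^2$ with that value at zero. \emph{Column} $j$ lists the values of all keys at $z_j$. Any $m^2$ columns are uniformly distributed, whatever the locks hold.

A \emph{challenge} is either a vector $x\in\{\pm1\}^m$ or the symbol $*$. For each challenge $\kappa$, draw an independent uniform permutation $\sigma_\kappa$ of $[m]$. For each \emph{copy} $v\in[m]$, draw an independent uniform mask $\eta_v\in\{0,1\}^m$, and set $\zeta_v=\eta_v\oplus\xi$, with addition modulo $2$. Copy $v$ has the following locks:
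\begin{itemize}
\item a lock $\mathsf Z_v$ holding $\zeta_v$;
\item for all $\zeta$ and $x$, a lock $\mathsf T_{v,\zeta,x}$ holding $\one\{x\in\cR(\eta_v\oplus\zeta)\}$;
\item for each challenge $\kappa$, a lock $\mathsf D_{v,\kappa}$ holding $\sigma_\kappa^{-1}(v)$.
\end{itemize}

\paragraph{Entries.}
There is one entry for each \emph{address} $(\kappa,e)$ with $e\in[m]$. It contains $v=\sigma_\kappa(e)$ and the key of $\mathsf D_{v,\kappa}$. If $\kappa=*$, it also contains $\eta_v$ and the keys of all the locks $\mathsf T_{v,\zeta,x}$. If $\kappa=x$, it also contains the keys of $\mathsf Z_v$ and $\mathsf T_{v,\zeta_v,x}$. However, when $\kappa=x$ and $O(x)=0$, the whole entry is blank.

We store the entries using a Nisan--Wigderson design~\cite{NW}. Index the storage arms by $\mathbb F_m\times\mathbb F_m$. There are at most $4^m$ addresses, so we can assign to them distinct polynomials over $\mathbb F_m$ of degree less than $d=\lceil2m/\log_2m\rceil$. Write each entry as a bit string of a fixed length. Split it into $m$ uniformly random shares whose sum modulo $2$ is the entry, independently across entries. Give these shares to the $m$ arms on the graph of its polynomial.

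Let $q:=\lfloor\frac1{16}\log_2m\rfloor$. Two graphs have fewer than $d$ common points, and $qd\le m$. Any $q+1$ graphs therefore cover at least $(q+1)m/2>n$ arms. Hence \emph{$n$ pulls can collect all the shares of at most $q$ entries.}

Finally, the content of each column arm is its column, and the content of each storage arm is its list of shares. Encode the content as a positive integer $Z$, and give the arm mean $-mZ$. All these arms have negative lift. One pull and rounding recover the content, except with probability at most $2e^{-m^2/8}$.

\subsubsection{Proof of part (b): a fast test}

Put $s=\lceil64(\theta+7)^2\rceil$ and $k=\lceil3\log(4/\alpha)\rceil$. The test $\cA$ pulls each column or storage arm at most once, and decodes an out-of-range reward as some default content.
\begin{enumerate}
\item For each signal arm $i$, pull it and the control $2s$ times each. Let $x_i$ be the sign of the estimated lift, which has law $N(g_i,1/s)$.
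\item Read $k$ entries $(*,e)$ and $k$ entries $(x,e)$, with independent uniform indices $e$. Each must have the format above, and its key for $\mathsf D_{v,\kappa}$ must have value $e$ at zero. In a $*$-entry, the values of all the $\mathsf T$-keys must be those prescribed by the stated mask. In an $x$-entry whose key for $\mathsf Z_v$ has value $\zeta$, the key for $\mathsf T_{v,\zeta,x}$ must have value $1$.
\item Read $k$ independent uniform columns. Every key from step 2 must agree with them.
\end{enumerate}
The test rejects $H_0$ if all checks pass. It makes at most $4sm+2km+k\le CmL$ pulls.

\paragraph{Level.}
Consider any instance in $H_0$, not necessarily of the above form. Condition on the first reward of each column and storage arm. This fixes all columns and entries, while $x$ still has independent coordinates with nonpositive means.

For a given lock, call a polynomial of degree at most $m^2$ \emph{canonical} if it agrees with more than $2m^2$ columns. There is at most one, since two such polynomials would agree at more than $m^2$ points. If step 2 produces a key that is not canonical, then step 3 passes with probability at most $(2/3)^k$.

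Call an address \emph{good} if its entry passes step 2 and contains only canonical keys. For a fixed challenge, distinct good addresses point to distinct copies $v$, because the canonical key of $\mathsf D_{v,\kappa}$ determines $e$. Let $G$ be the set of copies that are reached by good $*$-addresses. For $v\in G$, let $\eta_v$ be the mask stated at that address. If $|G|\le2m/3$, then all $k$ sampled $*$-addresses are good with probability at most $(2/3)^k$.

Suppose instead that $|G|>2m/3$. The fraction of good addresses $(x,e)$ is then at most $1/3+f(x)$, where
\[
f(x):=\tfrac1m\#\{v\in G:\ \mathsf Z_v\text{ has a canonical key, with value }\zeta_v,\text{ and }x\in\cR(\eta_v\oplus\zeta_v)\}.
\]
The vectors $\eta_v\oplus\zeta_v$ do not depend on $x$. Hence $\EE f(x)\le\alpha/6$, and $\PP(f(x)>1/3)\le\alpha/2$. In both cases, the rejection probability is at most $\alpha/2+2(2/3)^k\le\alpha$.

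\paragraph{Power.}
Consider one of our instances with typical $\xi$. For large $m$ we have $\Delta\sqrt s\le1$. Thus $\EE x_i$ lies in $[\frac12\Delta\sqrt s,\Delta\sqrt s]$ if $\xi_i=1$, and is zero otherwise. It follows that
\[
\EE W(x)\ge\sqrt s/8\ge\theta+7,\qquad\operatorname{Var}W(x)\le3,\qquad0\le\EE\sum_ix_i\le2m^{3/8}\sqrt s .
\]
By Chebyshev's inequality, $O(x)=1$ with probability at least $11/12-o(1)$. In that case, by~\eqref{EqTrue}, all checks pass unless a content is decoded wrongly. Therefore
\begin{equation}
\label{EqFast}
T_\cA(\mu)\le CmL\qquad\text{whenever $\xi$ is typical.}
\end{equation}

\subsubsection{Proof of part (b): the extra arms do not help a search}

We first show that the extra arms reveal only a few values of $O$.

\begin{lemma}
\label{LemZK}
There is a simulator that generates the contents of the column and storage arms as they are pulled. It may query $O$, but has no other access to $p$ or $\xi$. Against any algorithm that makes at most $n$ pulls, it makes at most $q$ queries. For typical $\xi$, the resulting transcript is within total variation distance $q^2/(m-q)$ of the real one.
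\end{lemma}

\begin{proof}
Condition on $p$, $\xi$ and $O$, and reveal the other random choices only when they are needed.

A share is uniform and independent of the past, unless it is the last missing share of its entry. In that case it is determined by the entry and the earlier shares. At most $n\le m^2$ columns are read. Thus, in a new column, the coordinates of locks whose keys have not been revealed are independent and uniform, whatever those locks hold. The other coordinates are determined by the revealed keys. It follows that the transcript gives no information about the masks and permutations beyond the completed entries.

At most $q$ entries are completed; entries completed by the same pull are handled one at a time. For an address $(x,e)$, the simulator queries $O(x)$ to learn whether the entry is blank. For a nonblank entry, $v$ is uniform among the values of $\sigma_\kappa$ that have not yet been revealed. The probability that two completed entries ever reveal the same copy is at most $q^2/(m-q)$. If this happens, the simulator continues with default contents.

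For a new copy, the one string that is revealed, either $\eta_v$ or $\zeta_v$, is uniform. The lock $\mathsf D_{v,\kappa}$ holds $e$. In a $*$-entry, the values of the $\mathsf T$-locks are determined by $\eta_v$. In an $x$-entry, the opened $\mathsf T$-lock holds $1$, by~\eqref{EqTrue}. Each revealed key is uniform among the polynomials that have the required value at zero and agree with the columns read so far. None of these conditional laws involves $p$ or $\xi$, so the simulator can sample from them.
\end{proof}

Next we remove $O$ itself. Let $G_1,\dots,G_m$ be independent standard normal variables. Define $\widetilde O$ in the same way as $O$, with $W(x)$ replaced by
\[
\widetilde W(x):=\frac1m\sum_ix_iS_i^x+\frac1{\sqrt m}\sum_ix_iG_i .
\]
Here $S_i^x$ is the sum of the rewards seen from signal arm $i$ when $x$ is first queried. Computing $\widetilde O$ requires neither $p$ nor $\xi$.

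\begin{lemma}
\label{LemCLT}
Fix $p\in\mathcal P$ and let $\xi$ be random. Consider an algorithm that makes at most $n$ pulls of the signal arms and at most $q$ queries to $O$. Replacing $O$ by $\widetilde O$ changes the law of its transcript by $o(1)$ in total variation.
\end{lemma}

\begin{proof}
We may assume that the algorithm makes exactly $q$ distinct queries $x^1,\dots,x^q$, all with $|\sum_ix_i^j|\le m^{5/8}$. Fix $y\in\{0,1\}^q$, and run the algorithm with the answers $y$ supplied in advance. Let $\mathcal H$ be the transcript of this run, including its internal randomness. Define
\[
f_y(w):=\prod_{j\le q}\chi(w_j-\theta)^{y_j}\big(1-\chi(w_j-\theta)\big)^{1-y_j}.
\]
Write $W$ and $\widetilde W$ for the vectors of values at the $q$ queries. The distance in question is at most $\sum_y\delta_y$, where
\[
\delta_y:=\EE\,\big|\EE[f_y(W)\mid\mathcal H]-\EE[f_y(\widetilde W)\mid\mathcal H]\big| .
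\]
Since $2^q\le m^{1/16}$, it suffices to prove that $\delta_y\le Cq^3m^{-1/8}\log m$.

\emph{The posterior.} Let $S_i$ be the final reward sum of arm $i$, and $\ell_i=\exp(\Delta S_i-\Delta^2n_i/2)$. The run does not use $O$. Given $\mathcal H$, the $\xi_i$ are therefore independent Bernoulli variables with means $\pi_i=p\ell_i/(1-p+p\ell_i)$.

For a fixed $i$, let $\EE^0$ and $\EE^1$ denote expectation given $\xi_i=0$ and $\xi_i=1$. Pinsker's inequality gives
\begin{equation}
\label{EqPost1}
\EE|\pi_i-p|=p(1-p)\,\EE^0|\ell_i-1|\le p\Delta\sqrt{\EE n_i}.
\end{equation}
The variable $\ell_i-1-\log\ell_i$ is nonnegative, and its $\EE^0$-mean is $\Delta^2\EE^0n_i/2$. Hence $\EE^0|\ell_i-1-\Delta S_i|\le\Delta^2\EE^0n_i$. Also $\EE^1|S_i|\le\Delta\EE^1n_i+\sqrt{\EE^1n_i}$. Therefore
\begin{align}
\EE|\pi_i-p-p\Delta S_i|&=p\,\EE^0\big|(1-p)(\ell_i-1-\Delta S_i)-p\,\ell_i\Delta S_i\big|\notag\\
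&\le p\Delta^2\,\EE n_i+p^{3/2}\Delta\sqrt{\EE n_i}.\label{EqPost2}
\end{align}

\emph{Conditional means.} We have $\EE[W_j\mid\mathcal H]=\Delta\sum_ix_i^j(\pi_i-p)$ and $p\Delta^2=1/m$. By~\eqref{EqPost2} and Cauchy--Schwarz, this mean is within $\Delta n/m+\sqrt{pn/m}$ of $m^{-1}\sum_ix_i^jS_i$ in $L^1$. The vector $x^j$ is fixed once it has been queried. The rewards that arrive later thus change the last sum by at most $(\sqrt n+\Delta n)/m$ in $L^1$. Altogether,
\begin{equation}
\label{EqMeans}
\EE\,\big|\EE[W_j-\widetilde W_j\mid\mathcal H]\big|\le Cm^{-1/8}\log m .
\end{equation}

\emph{Fluctuations.} Given $\mathcal H$, apply Lindeberg's replacement argument: replace $\Delta(\xi_i-\pi_i)$ by $G_i/\sqrt m$, for one $i$ at a time. For $r\le3$, the $r$-th derivative of $f_y$ along a vector in $\{\pm1\}^q$ is at most $Cq^r$ in absolute value. Taylor's formula bounds the total error by
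\[
Cq^2\Delta^2\sum_i|\pi_i(1-\pi_i)-p|+Cq^3\sum_i\big(\Delta^3\pi_i+m^{-3/2}\big).
\]
Use $|\pi_i(1-\pi_i)-p|\le|\pi_i-p|+p^2$, the bound~\eqref{EqPost1}, and $\EE\pi_i=p$. The expected error is then at most $Cq^3(\Delta\sqrt{n/m}+p+\Delta+m^{-1/2})$. Adding $Cq$ times the bound~\eqref{EqMeans} gives the required estimate of $\delta_y$.
\end{proof}

We can now finish the proof. Let $\cB$ be a drift-robust test of level $1/10$, and run it for $n$ pulls on our random instance. By Lemmas~\ref{LemZK} and~\ref{LemCLT}, its rejection probability changes by $o(1)$ if the column and storage arms are generated by the simulator using $\widetilde O$. Together, $\cB$ and this simulator form an algorithm on the signal arms that does not depend on $p$. By Lemma~\ref{LemScale}, setting $\xi=0$ changes its average rejection probability by at most $0.07$.

In this last experiment, every pull of an alternative has nonpositive lift, chosen from the past and from private randomness. Drift-robustness bounds the rejection probability by $0.1$. Hence there is an instance with typical $\xi$ on which
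\begin{equation}
\label{EqSlow}
\PP_\mu(\cB\text{ rejects within }n\text{ pulls})\le0.2 .
\end{equation}

Now let $\cB$ be a naming procedure of level $1/10$. Apply step 3 of Procedure~\ref{ProcMeta} to the named arm with $M=\lceil Cm^{3/4}\rceil$, and reject if $P\le1/10$. This test is drift-robust with level $1/10$, so~\eqref{EqSlow} applies to it. Every positive lift is at least $m^{-3/8}$, so for large $C$ a correctly named arm is confirmed with probability at least $0.9$. Also $2M\le n/2$ for large $m$. On the instance given by~\eqref{EqSlow}, the procedure $\cB$ therefore stops within $n/2$ pulls with probability at most $0.1+0.2/0.9<1/2$.

In both cases $T_\cB(\mu)>n/2\ge cm\log K$. Comparing with~\eqref{EqFast}, and using $\log(K/\alpha)\le2\log K$, proves part (b). \qed

\section{Discussion}
\label{SecDiscussion}

In the framework of~\cite{YRJW}, repeated tournaments can replace the best-arm algorithm when the goal is to adopt some improving arm. They attain the best possible worst-case ratio to a test that knows the instance, and they need no input from the FDR procedure other than a stopping threshold. No test can reject faster than a suitable naming procedure by more than the order of the Bonferroni factor, and some tests gain that much.

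The results have limits. Our procedures remain valid for sub-Gaussian rewards with scale one, but the sample complexity bounds are proved for Gaussian rewards, and we have not optimized the constants. We bound the time to a discovery, so null experiments must be ended by truncation. The named arm improves on the control but need not be close to the best arm.

The instances behind Theorem~\ref{ThmAdapt}(b) are ordinary sparse alternatives. Those behind Theorem~\ref{ThmName}(b) are artificial: they use the labels of the arms and extremely negative means. We do not know whether the same gap occurs for Bernoulli rewards, or for tests that treat the alternatives symmetrically.

\begin{thebibliography}{99}
\small

\bibitem{YRJW} F.~Yang, A.~Ramdas, K.~Jamieson, and M.~J. Wainwright, ``A framework for Multi-A(rmed)/B(andit) testing with online FDR control,'' in \emph{NeurIPS}, 2017. arXiv:1706.05378.

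\bibitem{JPW} R.~Johari, L.~Pekelis, and D.~J. Walsh, ``Always valid inference: Bringing sequential analysis to A/B testing,'' arXiv:1512.04922, 2015.

\bibitem{KKG} E.~Kaufmann, W.~M. Koolen, and A.~Garivier, ``Sequential test for the lowest mean: From Thompson to Murphy sampling,'' in \emph{NeurIPS}, 2018.

\bibitem{SWJ} R.~J. Sandoval, I.~Waudby-Smith, and M.~I. Jordan, ``Multi-armed sequential hypothesis testing by betting,'' arXiv:2603.17925, 2026.

\bibitem{SJR} M.~Simchowitz, K.~Jamieson, and B.~Recht, ``The simulator: Understanding adaptive sampling in the moderate-confidence regime,'' in \emph{COLT}, 2017.

\bibitem{KSJ} J.~Katz-Samuels and K.~Jamieson, ``The true sample complexity of identifying good arms,'' in \emph{AISTATS}, 2020.

\bibitem{LC} Z.~Li and W.~C. Cheung, ``Closing the gap on the sample complexity of 1-identification,'' arXiv:2601.15620, 2026.

\bibitem{JHR} K.~Jamieson, D.~Haas, and B.~Recht, ``The power of adaptivity in identifying statistical alternatives,'' in \emph{NeurIPS}, 2016.

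\bibitem{AKL} P.~M. Aronow, N.~Kallus, and P.~Lopatto, ``A positive resolution of the gap-entropy conjecture,'' arXiv:2609.10529, 2026.

\bibitem{YZZ} J.~Yao, J.~Zhao, and X.~Zhou, ``Gap entropy and almost instance-wise optimal best-arm identification,'' arXiv:2609.13703, 2026.

\bibitem{IMRRV} G.~Imbens, L.~Masoero, A.~Rakhlin, T.~S. Richardson, and S.~Vijaykumar, ``Demonstration experiments,'' arXiv:2603.06941, 2026.

\bibitem{RRLK} A.~Ramdas, J.~Ruf, M.~Larsson, and W.~M. Koolen, ``Testing exchangeability: Fork-convexity, supermartingales and e-processes,'' \emph{International Journal of Approximate Reasoning}, vol.~141, 2022.

\bibitem{FRPU} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal, ``Computing with noisy information,'' \emph{SIAM Journal on Computing}, vol.~23, 1994.

\bibitem{KKS} Z.~Karnin, T.~Koren, and O.~Somekh, ``Almost optimal exploration in multi-armed bandits,'' in \emph{ICML}, 2013.

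\bibitem{ZSSJ} Y.~Zhao, C.~Stephens, C.~Szepesv\'ari, and K.-S. Jun, ``Revisiting simple regret: Fast rates for returning a good arm,'' in \emph{ICML}, 2023.

\bibitem{Karnin} Z.~Karnin, ``Verification based solution for structured MAB problems,'' in \emph{NeurIPS}, 2016.

\bibitem{Farrell} R.~H. Farrell, ``Asymptotic behavior of expected sample size in certain one sided tests,'' \emph{Annals of Mathematical Statistics}, vol.~35, 1964.

\bibitem{RYWJ} A.~Ramdas, F.~Yang, M.~J. Wainwright, and M.~I. Jordan, ``Online control of the false discovery rate with decaying memory,'' in \emph{NeurIPS}, 2017.

\bibitem{KPT} J.~Kilian, E.~Petrank, and G.~Tardos, ``Probabilistically checkable proofs with zero knowledge,'' in \emph{STOC}, 1997.

\bibitem{IMS} Y.~Ishai, M.~Mahmoody, and A.~Sahai, ``On efficient zero-knowledge PCPs,'' in \emph{TCC}, 2012.

\bibitem{CL} A.~Carpentier and A.~Locatelli, ``Tight (lower) bounds for the fixed budget best arm identification bandit problem,'' in \emph{COLT}, 2016.

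\bibitem{CK} K.~Chandrasekaran and R.~Karp, ``Finding a most biased coin with fewest flips,'' in \emph{COLT}, 2014.

\bibitem{JM} A.~Javanmard and A.~Montanari, ``Online rules for control of false discovery rate and false discovery exceedance,'' \emph{Annals of Statistics}, vol.~46, 2018.

\bibitem{Shamir} A.~Shamir, ``How to share a secret,'' \emph{Communications of the ACM}, vol.~22, 1979.

\bibitem{NW} N.~Nisan and A.~Wigderson, ``Hardness vs randomness,'' \emph{Journal of Computer and System Sciences}, vol.~49, 1994.

\end{thebibliography}

\end{document}
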